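# Dynamic Panel Logit Models with a Continuum of Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the dynamic panel logit model when the alternatives form the real line, so that the fixed effect is an unknown base density. The Gaussian autoregression is a special case, and there Dano, Honoré and Weidner (2026) found that their permutation-based moment functions can have infinite variance. We ask whether this can be avoided when the base density may vary across individuals, however slightly. Suppose that the state dependence coefficient $\gamma$ is nonzero and that the covariate index takes distinct values in periods $2,\ldots,T$. Then every moment function free of the fixed effect is a finite sum of permutation contrasts. Near the Gaussian model with unit error variance, for any $T\ge3$ and $k>1$, a nonzero such function with a finite $k$-th moment exists if and only if $(k^2-1)\gamma^2<1$. This produces a threshold for estimation in that model. Under boundedness and rank conditions, three periods suffice for $\sqrt n$-consistent estimation when $0<|\gamma|<1/\sqrt3$. For $|\gamma|\ge1/\sqrt3$ the parameters remain identified, but for no fixed $T$ is there an estimator that is $\sqrt n$-consistent throughout this part of the model.

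## 1 Introduction

Panel data help to separate state dependence from permanent differences between individuals, but in short panels the individual effects cannot be estimated consistently (Neyman and Scott, 1948). A common remedy is to find moment conditions that hold for every value of these effects. Such conditions deliver the usual $\sqrt n$ rate if they are informative and have finite variance. This paper studies a model in which informative conditions exist, yet all of them have infinite variance once persistence reaches a critical level. That level does not depend on the length of the panel.

Bonhomme (2012) gave the general framework for moment conditions free of fixed effects. Explicit conditions for the dynamic binary logit were obtained by Kitazawa (2022) and Honoré and Weidner (2025), and the full set was characterized by Dobronyi, Gu, Kim and Russell (2026) and Dano (2023). The work closest to ours is Dano, Honoré and Weidner (2026), henceforth DHW. They construct moment conditions for the dynamic multinomial logit by reweighting the data so that the outcomes appear to be generated in a different order. They also apply the construction to the Gaussian autoregression, where the resulting function is heavy-tailed. In that example the heavy tails can be avoided by differencing, as in Arellano and Bond (1991).

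The two kinds of moment condition are not equally robust, however. Differencing removes an individual-specific location. The DHW construction removes a separate fixed effect for each alternative, which for a continuous outcome is an entire individual-specific function. We ask whether heavy tails are a defect of their particular construction or a necessary cost of this robustness.

We give three results, for models with nonzero state dependence and a covariate index that differs across periods $2,\ldots,T$.

First, the DHW construction is complete on the continuum: it generates every valid moment function, for every $T$ (Theorem 1). This is a counterpart of their spanning conjecture for finitely many alternatives, which we do not address.

Second, we find the best tail behavior that a valid moment function can have (Theorem 2). For a standard normal base density, finite variance is attainable exactly when $|\gamma|<1/\sqrt3$. For base densities $\exp(-|y|^p)$, it is always attainable if $p>2$ and never if $1<p<2$.

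Third, in bounded perturbations of the Gaussian autoregression, the same threshold applies to all estimators (Theorem 3). Below it, under a rank condition, there is a $\sqrt n$-consistent estimator that uses three periods. Above it, every estimator fails to be $\sqrt n$-consistent on a dense set of data generating processes, whatever the fixed value of $T$.

The static version of our model is the continuous logit of Ben-Akiva, Litinas and Tsunokawa (1985). In statistics it is known as the proportional likelihood ratio model (Luo and Tsai, 2012), and the base density is removed by conditioning on order statistics (Kalbfleisch, 1978; Ning, Zhao and Liu, 2017). Ishwaran (1999) and Chamberlain (2010) show that information can vanish in other mixture models. Khan and Tamer (2010) link slow rates to infinite-variance weights in cross-sectional problems. Our passage from moment functions to information uses a standard projection argument; see Bonhomme, Jochmans and Weidner (2026) for a recent account. The new ingredient is the description of all valid moment functions and their tails.

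Section 2 sets out the model, and Section 3 characterizes its moment functions. Section 4 studies their tails, Section 5 turns to estimation, and Section 6 lists open questions. The longer proofs are in the appendix.

## 2 Continuous logit model

We observe $n$ independent and identically distributed units and suppress the unit index. The outcomes $Y_0,\ldots,Y_T$ are real, the regressors $X_t\in\mathbb R^K$ are strictly exogenous, and $W=(Y_0,X_1,\ldots,X_T)$. For a nonnegative function $a$ on $\mathbb R$, define
$$
f_a(y\mid s)=\frac{a(y)e^{ys}}{Z_a(s)},\qquad Z_a(s)=\int a(y)e^{ys}\,dy .
$$
Each unit has an unobserved base density $A$, which need not be normalized. Given $W$, $A$ and past outcomes,
$$
Y_t\sim f_A(\,\cdot\mid \gamma Y_{t-1}+X_t'\beta). \tag{1}
$$
The common parameter is $\theta=(\gamma,\beta')'$, and $A$ may depend on $W$ in any way.

Model (1) is a multinomial logit in which $\log A(y)$ is the fixed effect of alternative $y$. If $A(y)=\phi(y-\alpha)$, with $\phi$ the standard normal density, it becomes
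$$
Y_t=\gamma Y_{t-1}+X_t'\beta+\alpha+e_t,\qquad e_t\sim\mathcal N(0,1). \tag{2}
$$

In Sections 2 to 4 we fix $\theta$ and the value of $W$. We write $b_t=x_t'\beta$, and
$$
s_t(u)=\gamma u+b_{t+1},\qquad t=0,\ldots,T-1,
$$
for the index that an outcome $u$ in period $t$ passes to the next period. The density of $y=(y_1,\ldots,y_T)$ is then $p_a(y)=\prod_{t=1}^T f_a(y_t\mid s_{t-1}(y_{t-1}))$.

**Assumption 1 (Dynamics and time variation).** *$\gamma\neq0$, and $b_2,\ldots,b_T$ are distinct.*

A nonzero linear trend is enough for the second condition. That condition excludes the matching of Honoré and Kyriazidou (2000). Indeed, if $T=3$ and $b_2=b_3$, then
$$
\frac{p_a(y_1,y_2,y_3)}{p_a(y_2,y_1,y_3)}=e^{\Xi},\qquad \Xi=(y_1-y_2)\{\gamma(y_0-y_3)+b_1-b_2\}.
$$
In that case the bounded function $\operatorname{sign}(y_1-y_2)/(1+e^{\Xi})$ has mean zero for every $a$.

## 3 Moment conditions free of the base density

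### 3.1 Valid moment functions

Fix a positive continuous reference function $a_0$ such that $Z:=Z_{a_0}$ is finite everywhere. We require a moment condition to hold only for base densities close to $a_0$.

**Definition 1.** *A function $m(y)$ is valid if $\int|m|p_{a_0}<\infty$ and there is an $\varepsilon>0$ such that $\int mp_a=0$ whenever $a=a_0e^\psi$, with $\psi$ continuous, compactly supported and bounded in absolute value by $\varepsilon$.*

By analytic continuation, this local requirement extends to base densities far from $a_0$.

**Lemma 1.** *If $m$ is valid, then $\int mp_a=0$ for every bounded, compactly supported $a\ge0$ with $\int a>0$.*

**Proof of Lemma 1.** If $|\psi|\le\varepsilon$, then $p_{a_0e^\psi}\le e^{2T\varepsilon}p_{a_0}$. Dominated convergence therefore extends the moment condition to all measurable $\psi$ with this bound.

Since $p_a$ does not depend on the scale of $a$, we may write $a=a_0h$, where $0\le h\le1$ and $h$ vanishes outside a compact set $\mathcal C$. Let $a_\lambda=a_0(1-\lambda+\lambda h)$ and $\bar h(s)=\int h(y)f_{a_0}(y\mid s)\,dy$. The function $\bar h$ is continuous with values in $(0,1]$, and
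$$
\frac{p_{a_\lambda}(y)}{p_{a_0}(y)}=\frac{1-\lambda+\lambda h(y_T)}{1-\lambda+\lambda\bar h(s_0(y_0))}\prod_{t=1}^{T-1}\frac{1-\lambda+\lambda h(y_t)}{1-\lambda+\lambda\bar h(s_t(y_t))}.
$$
For complex $|\lambda|<1$, each denominator has modulus at least $1-|\lambda|$. Hence $\int mp_{a_\lambda}$ is holomorphic on the unit disc. It vanishes for small positive $\lambda$, and so it vanishes on $[0,1)$.

For $\lambda\in[0,1)$, the leading fraction is at most $1/\bar h(s_0(y_0))$. The $t$-th factor of the product is at most one if $y_t\notin\mathcal C$, and at most $1/\min_{u\in\mathcal C}\bar h(s_t(u))$ otherwise. We may therefore let $\lambda\uparrow1$ under the integral. ∎

### 3.2 Transformed models

We recall the construction of DHW in our notation. An *order* is a permutation $\tau$ of $\{1,\ldots,T\}$ with $\tau(T)=T$, and we set $\tau(0)=0$. The transformed model generates the outcomes in this order:
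$$
p_a^\tau(y)=\prod_{j=1}^Tf_a\big(y_{\tau(j)}\mid s_{\tau(j-1)}(y_{\tau(j-1)})\big).
$$
Let $R_\tau(y)=\prod_{j=1}^T\exp\{y_{\tau(j)}s_{\tau(j-1)}(y_{\tau(j-1)})\}$, and write $R$ for the case of the identity order. All factors involving $a$ are common to $p_a^\tau$ and $p_a$, so $p_a^\tau=S^\tau p_a$ with $S^\tau=R_\tau/R$.

If $\tau$ and $\tau'$ agree in their first $j-1$ positions, then the first $j$ outcomes generated have the same law under both. Consequently,
$$
g(y_{\tau(1)},\ldots,y_{\tau(j)})\,S^\tau(y)-g(y_{\tau'(1)},\ldots,y_{\tau'(j)})\,S^{\tau'}(y) \tag{3}
$$
is valid for bounded $g$. We call (3) a *contrast* whenever $g$ is measurable. For $T=3$ the only nontrivial contrasts are
$$
m_g(y)=g(y_2)S(y)-g(y_1), \tag{4}
$$
where $S$ corresponds to $\tau=(2,1,3)$:
$$
\log S=\gamma(y_3-y_0)(y_1-y_2)+b_1(y_2-y_1)+b_2(y_3-y_2)+b_3(y_1-y_3). \tag{5}
$$

### 3.3 Completeness of the construction

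**Theorem 1.** *Under Assumption 1, every valid moment function is almost everywhere a finite sum of contrasts. In particular, it is zero if $T\le2$, and it has the form (4) if $T=3$.*

The theorem does not assert that the summands are separately integrable.

The idea is that each unknown normalizing constant $Z_a(s_t(y_t))$ must be cancelled. The only way to cancel it is to integrate another outcome $v$ against $e^{vs_t(y_t)}$. Doing so frees $y_t$, which must in turn be used to cancel a further constant, and so on.

To make this precise, let $N=\{1,\ldots,T-1\}$. Call a set $V\subset\mathbb R$ *separated* if no difference of two of its points equals $(b_r-b_t)/\gamma$ for distinct $r,t\in\{2,\ldots,T\}$. Under Assumption 1, the numbers $s_t(v)$ with $(t,v)\in N\times V$ are then all distinct. Let $\Omega_j$ be the set of points of $\mathbb R^j$ whose coordinates form a separated set. It is open, and its complement has measure zero.

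For $I\subseteq N$ with $|I|=d$, and $G\in L^1_{\rm loc}(\Omega_{d+1})$, put
$$
\Phi_I(G;a)=\int G(u_I,v)\,a(v)\prod_{t\in I}\frac{a(u_t)}{Z_a(s_t(u_t))}\,du_I\,dv .
$$
A family $(G_I)_{|I|=d}$ of such functions is *null* if $\sum_{|I|=d}\Phi_I(G_I;a)=0$ for every bounded $a\ge0$ with $\int a>0$ whose support is compact and separated.

**Lemma 2.** *Let Assumption 1 hold, and let $(G_I)_{|I|=d}$ be null. If $d=0$, then $G_\emptyset=0$ almost everywhere. If $d\geq1$, there are $G_{I,t}\in L^1_{\rm loc}(\Omega_d)$ such that, almost everywhere,*
$$
G_I(u_I,v)=\sum_{t\in I}G_{I,t}(u_I)\,e^{vs_t(u_t)}. \tag{6}
$$
*Moreover, the functions*
$$
G_J(u_J,v)=\sum_{t\in N\setminus J}G_{J\cup\{t\},t}(u_J,u_t=v),\qquad |J|=d-1, \tag{7}
$$
*form a null family.*

The proof, in Appendix A, concentrates $a$ near finitely many points and takes a residue with respect to their weights. Dano (2023) uses poles in a scalar fixed effect for a related purpose.

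**Proof of Theorem 1.** Let $m$ be valid and set $G_N=mR$, with $v=y_T$. This function is locally integrable, and $\int mp_a=\Phi_N(G_N;a)/Z_a(s_0(y_0))$. By Lemma 1 it forms a null family with $d=T-1$. Repeated use of Lemma 2 defines $G_I$ for every $I\subseteq N$, with $G_\emptyset=0$.

For a listing $r=(r_1,\ldots,r_j)$ of $N\setminus I$, set $r_{j+1}=T$ and
$$
[G;r]=\frac{G(y_I,y_{r_1})}{R(y)}\prod_{i=1}^{j}\exp\{y_{r_{i+1}}s_{r_i}(y_{r_i})\}.
$$
Let $\tau$ list $I$ in increasing order, then $r$, then $T$. With $d=|I|$, we have $[G;r]=g(y_{\tau(1)},\ldots,y_{\tau(d+1)})S^\tau$, where $g$ is $G$ divided by the first $d+1$ factors of $R_\tau$. The function $g$ is the same for all $r$. Changing $r$ therefore changes $[G;r]$ by a contrast.

Choose a listing $r^I$ for each $I$. By (6),
$$
[G_I;r^I]=\sum_{t\in I}[G_{I,t};(t,r^I)].
$$
Together with (7), this shows that $\sum_{|I|=d}[G_I;r^I]$ changes by a finite sum of contrasts when $d$ is lowered by one. The sum equals $m$ for $d=T-1$ and zero for $d=0$. ∎

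## 4 Tails of valid moment functions

For large $T$, Theorem 1 leaves many free functions. One might hope to give them compact support, or to arrange cancellations between contrasts, so as to obtain light tails. We show that nothing improves on the three-period function (4) with compactly supported $g$.

Suppose that the limit
$$
\ell=\lim_{|y|\to\infty}\frac{-2\log a_0(y)}{y^2}\in[0,\infty]
$$
exists, and define
$$
\kappa=\sqrt{1+\ell^2/\gamma^2}\in[1,\infty].
$$
If $a_0$ is normal with variance $\sigma^2$, then $\ell=1/\sigma^2$ and $\gamma/\ell$ is the autoregressive coefficient.

**Theorem 2.** *Let Assumption 1 hold, and let $T\ge3$ and $k>1$.*

*(a) If $k<\kappa$, then $\int|m_g|^kp_{a_0}<\infty$ for every bounded, compactly supported $g$.*

*(b) If $k>\kappa$, or if $k=\kappa$ and $a_0$ is normal, then every valid $m$ with $\int|m|^kp_{a_0}<\infty$ is zero almost everywhere.*

The function $m_g$ is nonzero unless $g$ is zero almost everywhere, because $S$ varies with $y_3$.

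For intuition, take $a_0=\phi$. By Lemma 2, a valid function that uses the last period must treat $v=y_T$ as if it had been generated from some $u=y_t$ with $t\le T-2$. Neither $u$ nor $v$ can be truncated, since each has to reproduce an unknown normalizing constant. Up to linear terms in the exponents, the weight on this pair is $e^{\gamma uv}$, while its density given the other outcomes is proportional to $\exp\{-(1+\gamma^2)u^2/2-v^2/2\}$. The $k$-th moment is thus finite only if $k^2\gamma^2<1+\gamma^2$.

Both parts of the theorem rest on the following integral.

**Lemma 3.** *For $\gamma\ne0$ and $k>1$, let*
$$
H(u)=a_0(u)\,e^{c_0u}\,\frac{Z(k\gamma u+c_1)}{Z(\gamma u+c_2)}.
$$
*If $k<\kappa$, then $\int H$ is bounded over bounded sets of $(c_0,c_1,c_2)$. If $k>\kappa$, or if $k=\kappa$ and $a_0$ is normal, then $\int_{|u|>B}H=\infty$ for every $B$.*

**Proof of Lemma 3.** Comparing $a_0$ with normal densities gives $2s^{-2}\log Z(s)\to1/\ell$ as $|s|\to\infty$. For $0<\ell\le\infty$ it follows that
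$$
2u^{-2}\log H(u)\to-\ell+(k^2-1)\gamma^2/\ell ,
$$
uniformly over bounded constants. The limit is negative if $k<\kappa$ and positive if $k>\kappa$.

For $\ell=0$, put $s=\gamma u+c_2$ and $s'=k\gamma u+c_1$, so that $s'/s\to k$. For large $|u|$, convexity of $\log Z$ gives
$$
\log Z(s')-\log Z(s)\ge(s'/s-1)\{\log Z(s)-\log Z(0)\}.
$$
Hence $u^{-2}\log H(u)\to\infty$.

Finally, if $a_0$ is normal and $k=\kappa$, then $\log H$ is affine, and the integral diverges on at least one side. ∎

**Proof of Theorem 2.** (a) Write $u=y_1$ and integrate $S^kp_{a_0}$ over $y_3,\ldots,y_T$. For $y_2$ in the support of $g$, the result is at most a constant times $H(u)$, where $c_1=kb_2+(1-k)s_2(y_2)$, $c_2=b_2$ and $c_0$ is bounded. Lemma 3 applies, and the term $g(y_1)$ is bounded.

(b) We use induction on $T$. Theorem 1 gives the conclusion for $T=2$. Let $T\ge3$, and abbreviate $s_r=s_r(y_r)$. Lemma 2 gives
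$$
mR=\sum_{r\in N}G_{N,r}(y_1,\ldots,y_{T-1})\,e^{y_Ts_r}.
$$
Fix $t\le T-2$, write $u=y_t$ and $v=y_T$, and hold the other outcomes fixed. By (7), $G_{N,t}=G_{N\setminus\{t\}}$. A second use of Lemma 2 shows that, for almost all values of the other outcomes, $G_{N,t}$ is a finite sum of real exponentials in $u$. If this sum is not identically zero, there are $c>0$ and $\lambda\in\mathbb R$ such that
$$
|G_{N,t}|\ge ce^{\lambda u}\quad\text{for all large }|u|. \tag{8}
$$

We next rule out cancellation with the other terms. Let $\|\cdot\|$ be the $L^k$ norm for the measure $e^{(1-k)s_{T-1}v}a_0(v)\,dv$. Let $\mathcal S$ be the span of the functions $e^{vs_r}$ with $r\in N\setminus\{t\}$. Neither the norm nor $\mathcal S$ depends on $u$. Put $e_s(v)=e^{vs}/\|e^{vs}\|$. We claim that $e_s$ has distance at least $1/2$ from $\mathcal S$ when $|s|$ is large.

It suffices to consider $q\in\mathcal S$ with $\|q\|\le2$. These functions form a compact set, so there is a $B$ with $\|q\,1\{|v|>B\}\|\le1/4$ for all of them. Since $a_0$ is positive, $\|e_s1\{|v|>B\}\|\to1$ as $|s|\to\infty$. The claim follows from the triangle inequality. Thus, for large $|u|$ and whatever the other coefficients $G_{N,r}$ are,
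$$
\|mR\|^k\ge2^{-k}\,|G_{N,t}|^k\,Z\big(ks_t(u)+(1-k)s_{T-1}\big). \tag{9}
$$

Because $t\le T-2$, the function $R$ is proportional to $\exp\{u(s_{t-1}+\gamma y_{t+1})+vs_{T-1}\}$. Therefore
$$
\int|m|^kp_{a_0}\,dv=c'\,\frac{a_0(u)e^{\lambda'u}}{Z(s_t(u))}\,\|mR\|^k
$$
for constants $c'>0$ and $\lambda'$. By (8), (9) and Lemma 3, the integral of this expression over $u$ is infinite. By Fubini's theorem, that can happen only for a null set of values of the other outcomes.

Hence $G_{N,t}=0$ almost everywhere for every $t\le T-2$. This leaves $mR=G_{N,T-1}e^{y_Ts_{T-1}}$, so $m$ does not depend on $y_T$. It is then valid in the model with $T-1$ periods, and it is zero by induction. ∎

### 4.1 Example: the Gaussian autoregression

For $a_0=\phi$, a nonzero valid function with a finite $k$-th moment exists if and only if $(k^2-1)\gamma^2<1$. The table compares this range with the one that DHW (Appendix C.1) compute for $S$ itself.

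| $k$ | $S$ has a finite $k$-th moment | Some nonzero valid function has one, for any $T\geq3$ |
|---|---|---|
| 2 | $-0.400<\gamma<0.575$ | $\lvert\gamma\rvert<1/\sqrt3\approx0.577$ |
| 3 | $-0.251<\gamma<0.326$ | $\lvert\gamma\rvert<1/\sqrt8\approx0.354$ |
| 4 | $-0.184<\gamma<0.224$ | $\lvert\gamma\rvert<1/\sqrt{15}\approx0.258$ |

In particular, under Assumption 1 no nonzero valid function is bounded.

## 5 Identification and estimation

Theorem 2 concerns exact moment conditions. We now show that the threshold also constrains estimators that use trimming, smoothing or any other device. We work with a perturbation of (2), and write
$$
D_c=(X_2-X_1)-c\,(X_3-X_2).
$$

**Assumption 2 (Perturbed Gaussian model).** *The data follow (1) with $T\geq3$ and $A(y)=\phi(y-\alpha)e^{\psi(y)}$, where $\psi$ is continuous. For known constants $\varepsilon>0$ and $C<\infty$:*

- *$\sup|\psi|\le\varepsilon$;*
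- *$|\alpha|$, $|W|$ and $|\theta|$ are at most $C$;*
- *the eigenvalues of $\mathbb E[D_0D_0']$ are at least $1/C$.*

*The joint law $F$ of $(W,\alpha,\psi)$ is otherwise unrestricted.*

The constant $\varepsilon$ may be arbitrarily small. Measurability of $\psi$ refers to the topology of locally uniform convergence.

**Proposition 1.** *Under Assumption 2, $\theta$ is identified and has a consistent estimator.*

**Theorem 3.** *Consider the model of Assumption 2.*

*(a) There is an estimator $\hat\theta$, using no outcomes after period 3, with the following property whenever $\gamma\notin\{0,1\}$ and $\mathbb E[D_\gamma D_\gamma']$ is nonsingular. If $|\gamma|<1/\sqrt3$, then $\hat\theta-\theta=O_P(n^{-1/2})$. Otherwise,*
$$
\hat\theta-\theta=O_P(n^{-r})\qquad\text{for every }r<1-\frac{|\gamma|}{\sqrt{1+\gamma^2}}.
$$

*(b) Fix $T$, $\beta$ and a law $P_W$ of $W$ under which $X_2'\beta,\ldots,X_T'\beta$ are almost surely distinct. Let $\Gamma$ be a compact interval of positive length on which $|\gamma|\ge1/\sqrt3$. Let $\mathcal F$ be the set of permitted laws $F$ with marginal $P_W$, under the total variation metric. For any estimator $\hat\gamma$, even one that uses $\beta$ and $P_W$, the set*
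$$
\{(\gamma,F)\in\Gamma\times\mathcal F:\ \hat\gamma-\gamma=O_P(n^{-1/2})\}
$$
*is a countable union of nowhere dense sets. Its complement is therefore dense.*

Both proofs are in Appendix B. Part (b) does not require regularity or uniformity of the estimator.

The simplest case covered by both parts is the autoregression with a linear trend, $X_t=t$ and $\beta\ne0$. If normality is exact, differencing gives moment functions with moments of all orders. Once individual-specific departures from normality of any size $\varepsilon>0$ are allowed, $\sqrt n$-consistent estimation remains possible for $0<|\gamma|<1/\sqrt3$ and is lost beyond that value.

The estimator in part (a) solves sample versions of (4). The estimator in Proposition 1, which relies on tail behavior, serves only to select among their roots.

## 6 Conclusion

With a continuum of alternatives, nonzero state dependence and distinct covariate indices, the transformed models of DHW generate all moment functions free of the fixed effect. The heavy tails in their Gaussian example can be reduced by compactly supported instruments, but no other valid function has finite moments of higher order. In the perturbed Gaussian autoregression this limits $\sqrt n$-consistent estimation to $|\gamma|<1/\sqrt3$, for every fixed panel length.

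We have not determined the optimal rate beyond the threshold. Theorem 3(a) gives a polynomial upper bound, and approximate moment conditions may improve on it when $T$ is large. That part of the theorem also leaves out $\gamma=0$ and $\gamma=1$, where our rank argument does not apply.

## References

Arellano, M. and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. *Review of Economic Studies* 58, 277–297.

Ben-Akiva, M., N. Litinas and K. Tsunokawa (1985). Continuous spatial choice: the continuous logit model and distributions of trips and urban densities. *Transportation Research A* 19, 119–154.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Bonhomme, S., K. Jochmans and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.

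Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

Dano, K., B. E. Honoré and M. Weidner (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.

Dobronyi, C., J. Gu, K. i. Kim and T. M. Russell (2026). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590, first version 2021.

Honoré, B. E. and E. Kyriazidou (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68, 839–874.

Honoré, B. E. and M. Weidner (2025). Moment conditions for dynamic panel logit models with fixed effects. *Review of Economic Studies*; arXiv:2005.05942.

Ishwaran, H. (1999). Information in semiparametric mixtures of exponential families. *Annals of Statistics* 27, 159–177.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. *Journal of the American Statistical Association* 73, 167–170.

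Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Kitazawa, Y. (2022). Transformations and moment conditions for dynamic fixed effects logit models. *Journal of Econometrics* 229, 350–362.

Luo, X. and W. Y. Tsai (2012). A proportional likelihood ratio model. *Biometrika* 99, 211–222.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Ning, Y., T. Zhao and H. Liu (2017). A likelihood ratio framework for high-dimensional semiparametric regression. *Annals of Statistics* 45; arXiv:1412.2295.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

## Appendix A: Proof of Lemma 2

If $d=0$, then $G_\emptyset$ integrates to zero over every short interval, so it vanishes almost everywhere. Let $d\ge1$ and fix $I$. We use the following consequence of Rolle's theorem: a nontrivial real linear combination of $j$ distinct real exponentials has at most $j-1$ real zeros.

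Choose $(u_I,v_0,\ldots,v_d)\in\Omega_{2d+1}$ with distinct coordinates, such that each $(u_I,v_j)$ is a Lebesgue point of $G_I$. Almost every point qualifies. Let $V$ be the set of its coordinates.

**Step 1: Complex weights.** For $c\in\mathbb C^V$ and $\omega>0$, define
$$
a_{c,\omega}=\frac1{2\omega}\sum_{v\in V}c_v\,1_{[v-\omega,v+\omega]},\qquad L_{t,v}(c)=\sum_{v'\in V}c_{v'}e^{v's_t(v)}.
$$
For small $\omega$ the intervals are disjoint and their union is separated. As $\omega\to0$,
$$
\sup_{|u-v|\le\omega}\big|Z_{a_{c,\omega}}(s_t(u))-L_{t,v}(c)\big|\to0, \tag{10}
$$
uniformly for bounded $c$.

Let $\mathcal O$ be the set of $c$ at which $L_{t,v}(c)\ne0$ for all $(t,v)\in N\times V$. As the complement of finitely many complex hyperplanes, it is open and connected. Any compact subset of $\mathcal O$ thus lies in a connected open set that contains a positive vector and has compact closure in $\mathcal O$. By (10), for small $\omega$ the function
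$$
\Phi_\omega(c)=\sum_{|I'|=d}\Phi_{I'}(G_{I'};a_{c,\omega})
$$
is holomorphic on that set. It vanishes at positive real $c$, because the family is null. Hence $\Phi_\omega=0$ on any given compact subset of $\mathcal O$ once $\omega$ is small.

**Step 2: Isolating one set of poles.** Write $c=(\delta,\eta)$, where $\delta_t$ is the weight of $u_t$ and $\eta_j$ is the weight of $v_j$. The $d\times(d+1)$ matrix $M=(e^{v_js_t(u_t)})_{t\in I,\,0\le j\le d}$ has rank $d$. Let the real vector $\eta^*$ span its kernel.

The function $s\mapsto\sum_j\eta_j^*e^{v_js}$ vanishes at the $d$ points $s_t(u_t)$, so it has no other real zero. Since $V$ is separated, the only forms $L_{r,v}$ that vanish at $(0,\eta^*)$ are the $L_{t,u_t}$ with $t\in I$.

Let $M^+$ be a right inverse of $M$, and put $\eta(\zeta)=\eta^*+M^+\zeta$ for $\zeta\in\mathbb C^I$. Then $L_{t,u_t}(0,\eta(\zeta))=\zeta_t$. Choose $\rho>0$, and then $\rho'>0$, so small that the following hold at $c=(\delta,\eta(\zeta))$ whenever $\max|\zeta_t|\le\rho$ and $\max|\delta_t|\le\rho'$:

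- $|L_{t,u_t}(c)-\zeta_t|\le\rho/2$ for all $t\in I$;
- every other $L_{r,v}(c)$ is nonzero.

Those points that also have $|\zeta_t|=\rho$ for all $t$ form a compact subset of $\mathcal O$.

**Step 3: The residue.** For small $\omega$, integrate the identity $\Phi_\omega(\delta,\eta(\zeta))=0$ over the circles $|\zeta_t|=\rho$, $t\in I$. Denote the integration variables of $\Phi_{I'}$ by $(u'_{I'},v')$, and split the integral according to the interval in which each $u'_r$ lies.

Consider a piece for which some $t\in I$ either is not in $I'$ or has $u_t'$ outside the interval around $u_t$. None of its denominators approximates $L_{t,u_t}$. By Step 2 and (10), the piece is holomorphic in $\zeta_t$ on the disc $|\zeta_t|\le\rho$ when the other $\zeta_r$ lie on their circles. Its integral is zero by Cauchy's theorem.

Since all the sets $I'$ have size $d$, only one piece remains, and
$$
\Big(\prod_{t\in I}\delta_t\Big)\oint\!\!\int G_I(u'_I,v')\,a_{c,\omega}(v')\prod_{t\in I}\frac{1\{|u_t'-u_t|\le\omega\}}{2\omega\,Z_{a_{c,\omega}}(s_t(u_t'))}\,du_I'\,dv'\,d\zeta=0 .
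$$
Divide by $\prod_t\delta_t$ and let $\delta\to0$ with $\omega$ fixed. Now $v'$ ranges only over the intervals around $v_0,\ldots,v_d$. Next let $\omega\to0$. By (10) and the Lebesgue point property,
$$
0=\oint\frac{\sum_j\eta_j(\zeta)\,G_I(u_I,v_j)}{\prod_t\zeta_t}\,d\zeta=(2\pi i)^d\sum_j\eta_j^*\,G_I(u_I,v_j).
$$
Thus $(G_I(u_I,v_j))_{j=0}^d$ lies in the row space of $M$.

**Step 4: The coefficients.** The last $d$ columns of $M$ form an invertible matrix, so the values at $v_1,\ldots,v_d$ determine the coefficients of the rows. By Fubini's theorem, for almost every $u_I$ we can fix $v_1,\ldots,v_d$ so that Step 3 applies to almost every $v_0$. This proves (6).

Given a point of $\Omega_d$, choose a compact neighborhood $U$ of it and a compact interval $B$ of positive length with $U\times B\subset\Omega_{d+1}$. The Gram matrix on $B$ of the functions $e^{vs_t(u_t)}$, $t\in I$, is continuous and invertible on $U$. The coefficients in (6) are obtained by applying its inverse to the integrals $\int_BG_I(u_I,v)e^{vs_t(u_t)}\,dv$. They are therefore measurable, and integrable on $U$.

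Finally, substitute (6) into $\Phi_I$ and integrate over $v$. In the $t$-th term this cancels $Z_a(s_t(u_t))$, so
$$
\Phi_I(G_I;a)=\sum_{t\in I}\Phi_{I\setminus\{t\}}(G_{I,t};a).
$$
Summing over $I$ shows that the family (7) is null. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 3

Under Assumption 2,
$$
e^{-2\varepsilon}\le\frac{f_A(y\mid s)}{\phi(y-\alpha-s)}\le e^{2\varepsilon}. \tag{11}
$$
Hence $f_A(\cdot\mid s)$ has mean $s+O(1)$ and bounded variance, uniformly in $A$ and $s$. The outcomes also have uniformly Gaussian tails, under both the true and the transformed models.

### B.1 Proof of Proposition 1

Let $P^0_{\theta,\Lambda}$ be the law of $(W,Y_1,Y_2)$ in model (2) when $(W,\alpha)$ has law $\Lambda$. Let $\mathcal M$ be the set of pairs $(\theta,P)$, with $P$ a probability measure, such that
$$
e^{-4\varepsilon}P^0_{\theta,\Lambda}\le P\le e^{4\varepsilon}P^0_{\theta,\Lambda}
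$$
for some $\Lambda$, where $\theta$ and $\Lambda$ obey the bounds in Assumption 2. By (11), $\mathcal M$ contains the truth. It is compact under weak convergence: the permitted pairs $(\theta,\Lambda)$ form a compact set, $P^0_{\theta,\Lambda}$ is continuous in them, and the inequalities imply tightness and survive weak limits.

For $(\theta,P)\in\mathcal M$, as $\lambda\to\infty$,
$$
\frac2{\lambda^2}\log\mathbb E_P\,e^{\lambda(Y_2\pm Y_1)}\to1+(\gamma\pm1)^2
$$
and
$$
\frac1\lambda\log\mathbb E_P\big[e^{\lambda\{Y_2-Y_1-\gamma(Y_1-Y_0)\}}\,\big|\,W\big]-\lambda\to D_0'\beta .
$$
These limits hold in model (2) and are unaffected by density ratios bounded away from zero and infinity. The first determines $\gamma$, and the second then determines $\beta$.

So $\theta$ is a function of $P$ on $\mathcal M$, and this function is continuous by compactness. From a countable dense subset of $\mathcal M$, pick the first pair $(\tilde\theta,\tilde P)$ for which the Prohorov distance from $\tilde P$ to the empirical law is within $1/n$ of the infimum. The empirical law converges weakly to the true law almost surely. Hence so does $\tilde P$, and $\tilde\theta$ is consistent. ∎

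### B.2 Proof of Theorem 3(a)

**Moment functions.** By (5), the weight at a trial value $\vartheta$ of the parameter is $e^{\vartheta'\xi}$, where
$$
\xi=\begin{pmatrix}(Y_3-Y_0)(Y_1-Y_2)\\ X_1(Y_2-Y_1)+X_2(Y_3-Y_2)+X_3(Y_1-Y_3)\end{pmatrix}.
$$
Let $g_1,g_2,\ldots$ enumerate the indicators of bounded rational boxes in $(w,y)$, and put
$$
m_j(\vartheta)=g_j(W,Y_2)\,e^{\vartheta'\xi}-g_j(W,Y_1).
$$
Then $\mathbb E\,m_j(\theta)=0$. Moreover, $\mathbb E|m_j(\theta)|^k<\infty$ for $1<k<\kappa=\sqrt{1+\gamma^{-2}}$. This follows from (11) and the proof of Theorem 2(a), with $\alpha$ absorbed into the $b_t$. That proof does not use distinctness of the $b_t$, and its bound is uniform over bounded $(W,\alpha)$.

**Rank of the Jacobian.** Let $\mathbb E^\tau$ denote expectation under the transformed model with $\tau=(2,1,3)$. Since $|\xi|=O(1+|Y|^2)$ and the tails are Gaussian, the gradient of $m_j$ has an integrable envelope near $\theta$. Its mean at $\theta$ is $J_j=\mathbb E^\tau[g_j(W,Y_2)\,\xi]$.

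Under the transformed model, given $W$, $A$ and $Y_2=y$, the variables $Y_1-\gamma y$ and $Y_3-\gamma^2y$ have uniformly bounded second moments. Therefore
$$
\mathbb E^\tau[\xi\mid W,Y_2=y]=\begin{pmatrix}\gamma^2(\gamma-1)y^2+O(1+|y|)\\ (\gamma-1)\,y\,D_\gamma+O(1)\end{pmatrix}.
$$
Suppose that $d=(d_0,d_1')'$ is orthogonal to every $J_j$. Then $d'\mathbb E^\tau[\xi\mid W,Y_2]=0$ almost surely. Given $W$, the variable $Y_2$ has a positive density on $\mathbb R$. Letting $y\to\infty$ gives first $d_0=0$ and then $d_1'D_\gamma=0$ almost surely, so $d=0$. The vectors $J_j$ thus span $\mathbb R^{1+K}$.

**The estimator.** For each set $\mathcal J$ of $1+K$ indices, let $\bar m_{\mathcal J}$ be the sample mean of $(m_j)_{j\in\mathcal J}$. Choose $\mathcal J$ to maximize
$$
2^{-\max\mathcal J}\min\{1,\ |\det\nabla\bar m_{\mathcal J}(\tilde\theta)|\}.
$$
Let $\hat\theta$ be the root of $\bar m_{\mathcal J}$ nearest to $\tilde\theta$. Break ties lexicographically, and set $\hat\theta=\tilde\theta$ if there is no root.

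Each determinant converges in probability to its population value, and at least one of these is nonzero. With probability approaching one, the chosen set therefore belongs to a fixed finite list of sets with nonsingular population Jacobian.

Take a set on that list, and let $\sigma>0$ be the smallest singular value of its Jacobian. By the uniform law of large numbers, the sample Jacobian is within $\sigma/2$ of that matrix on a small ball around $\theta$, with probability approaching one. Since $\bar m_{\mathcal J}(\theta)\to0$, the contraction mapping theorem gives a unique root in the ball, at distance at most $2|\bar m_{\mathcal J}(\theta)|/\sigma$ from $\theta$. Consistency of $\tilde\theta$ makes this the nearest root with probability approaching one.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iV_i|^k\le2\sum_i\mathbb E|V_i|^k$ for independent centered $V_i$ and $1\le k\le2$. Hence $\hat\theta-\theta=O_P(n^{-(1-1/k)})$ for every $k\in(1,2]$ with $k<\kappa$. We may take $k=2$ when $|\gamma|<1/\sqrt3$. Otherwise we let $k\uparrow\kappa$ and use $1/\kappa=|\gamma|/\sqrt{1+\gamma^2}$. ∎

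### B.3 Proof of Theorem 3(b)

Let $\psi_0=0,\psi_1,\psi_2,\ldots$ be dense, in the supremum norm, in the set of continuous compactly supported functions bounded by $\varepsilon$. Put $a_j=\phi e^{\psi_j}$, and let $\nu_j$ be the point mass at $(\alpha,\psi)=(0,\psi_j)$. Call $F\in\mathcal F$ *rich* if
$$
F\ge c\,P_W\otimes\sum_{j\ge0}2^{-j-1}\nu_j
$$
for some $c>0$. Any law becomes rich after an arbitrarily small contamination, so rich laws are dense in $\mathcal F$.

**Step 1: The information is zero at rich laws.** Fix $\gamma\in\Gamma$ and a rich $F$. Let $p(y\mid w)$ be the conditional density of the outcomes, and let $U=\partial_\gamma\log p$. By (11), the first two derivatives of $\log p_a$ in $\gamma$ are bounded by
$$
B(y)=c'(1+|y|^2)
$$
for some $c'\geq1$, uniformly in $a$, $w$ and bounded $\gamma$. In particular, $U$ is square integrable.

Let $\mathcal T$ be the span of the functions
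$$
h(w)\,\frac{p_{a_j}(y\mid w)-p_{a_0}(y\mid w)}{p(y\mid w)},\qquad h\text{ bounded},\ j\ge1 .
$$
These functions are bounded because $F$ is rich. Let $m$ be the residual from projecting $U$ on the $L^2$ closure of $\mathcal T$.

By orthogonality, for almost every $w$ the integral $\int m(y,w)p_{a_j}(y\mid w)\,dy$ has the same value $\mu(w)$ for all $j$. By richness, $\int m^2p_{a_0}\,dy<\infty$ for almost every $w$. Since the $\psi_j$ are dense, $m(\cdot,w)-\mu(w)$ is valid in the sense of Definition 1.

Assumption 1 holds for almost every $w$, and $\kappa\le2$. Theorem 2(b) with $k=2$ therefore gives $m=\mu(W)$. Both $U$ and the elements of $\mathcal T$ have mean zero given $W$, so $m=0$. We conclude that
$$
\inf_{q\in\mathcal T}\mathbb E(U-q)^2=0. \tag{12}
$$

**Step 2: Local alternatives.** Take a finite sum $q=\sum_jh_j(p_{a_j}-p_{a_0})/p\in\mathcal T$, and define
$$
F_\delta=F-\delta\sum_j(h_jP_W)\otimes(\nu_j-\nu_0).
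$$
By richness, $F_\delta\in\mathcal F$ for small $\delta$, and $dF_\delta/dF=1+O(\delta)$ uniformly. The likelihood ratio of one observation under $(\gamma+\delta,F_\delta)$ relative to $(\gamma,F)$ is then
$$
1+\delta(U-q)+O\big(\delta^2B^2e^{|\delta|B}\big).
$$
Because the tails are Gaussian, the remainder is $O(\delta^2)$ in $L^2$. For $\delta=3M/\sqrt n$ with $M$ fixed, the $\chi^2$ divergence between the two laws of the sample thus converges to
$$
\exp\{9M^2\,\mathbb E(U-q)^2\}-1.
$$
By (12), for each $M$ we can choose $q$ so that their total variation distance is below $1/4$ for large $n$.

**Step 3: A category argument.** For an integer $M\ge1$, let $\mathcal E_M$ be the set of $(\gamma,F)\in\Gamma\times\mathcal F$ at which
$$
P\big(\sqrt n\,|\hat\gamma-\gamma|>M\big)\le1/4\qquad\text{for all }n\ge M .
$$
Every point at which $\hat\gamma$ is $\sqrt n$-consistent lies in some $\mathcal E_M$. The law of the sample is continuous in $(\gamma,F)$ in total variation, so Fatou's lemma shows that $\mathcal E_M$ is closed.

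Suppose that $\mathcal E_M$ has nonempty interior. That interior contains a point with $F$ rich and $\gamma$ interior to $\Gamma$. For large $n$ it also contains the alternative $(\gamma+\delta,F_\delta)$ of Step 2. The events
$$
\{\sqrt n\,|\hat\gamma-\gamma|\le M\}\quad\text{and}\quad\{\sqrt n\,|\hat\gamma-\gamma-\delta|\le M\}
$$
are disjoint, and each has probability at least $3/4$ under its own law. The two laws are then at total variation distance at least $1/2$, which contradicts Step 2.

Each $\mathcal E_M$ is therefore nowhere dense. Since $\Gamma\times\mathcal F$ is a complete metric space, Baire's theorem shows that the complement of their union is dense. ∎
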